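# Overlaps in Phenesthe+ Needs Four Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic *TPhL* of the event processing system Phenesthe+ builds durative phenomena by using Allen's relations as binary operators. Pitsikalis, Lisitsa and Totzke embedded it into dyadic first-order logic. They left open how it compares, with or without negation, with the interval logics HS and CDT.

We show that the embedding can be carried out with four variables and cannot be carried out with three, both over the naturals and over finite windows. The reason is a single operator: no three-variable formula defines the intervals of $p\ \mathsf{overlaps}\ p$, where the input $p$ may hold on arbitrary intervals. With a second separation, this shows that *TPhL*, with or without negation, is incomparable with both HS and CDT. The proof uses sumsets of integers. We also show that the lower bound disappears on windows of square length when digits of timestamps can be compared, so it is out of reach of methods that tolerate arbitrary built-in predicates.

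## 1 Introduction

Interval temporal logics describe activities that take time and may run concurrently. The two usual points of reference are the logic HS of Halpern and Shoham [3], with a unary modality for each of Allen's relations [1], and Venema's stronger logic CDT [15]. Since CDT has full negation, binary modalities and all of HS, one would expect it to contain any negation-free language built from Allen's relations.

Event processing languages, however, use these relations to *construct* intervals. Suppose that one cook's shift starts during another's and ends later. The overlap of the two shifts is reported on the whole period, from the start of the first to the end of the second. Neither shift is a neighbour of the other, so the period cannot simply be chopped into the two.

This is how overlap works in the logic *TPhL* of Pitsikalis, Lisitsa and Totzke [10]. They prove that its fragment for events and disjoint states is as expressive as LTL, and that the full logic lies strictly inside dyadic first-order logic (*DFO*). They name the comparison with HS and CDT as a challenging task, and propose a similar study for the variant with negation, which we call *TPhL*$^\neg$ [10, Section 7].

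In this work we settle these comparisons by finding the exact number of variables that *TPhL* needs. Our contributions are:

- We show that *TPhL*$^\neg$ is expressible with four variables, and with three if $\mathsf{overlaps}$ is not used.
- We prove that $p\ \mathsf{overlaps}\ p$, for a dynamic input $p$, is not expressible with three variables, even on finite streams. This is our main result.
- We show that *TPhL* and *TPhL*$^\neg$ are each incomparable with HS and with CDT.
- We show that three variables suffice on windows of length $b^2$ if base-$b$ digits of instants can be compared.

Section 2 recalls the language and Section 3 presents the streams behind the lower bound. Section 4 contains the expressiveness results, and Section 5 treats windows with digits. Section 6 discusses related work and the limits of the results.

## 2 The Language of Phenesthe

**Syntax.** *TPhL* has three sorts of formulae. Those of $\Phi^\bullet$ describe events, those of $\Phi^-$ describe states holding on disjoint intervals, and those of $\Phi^=$ describe dynamic phenomena, whose intervals are unrestricted.

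We need only two facts about $\Phi^\bullet$ and $\Phi^-$. Their formulae contain no dynamic predicates. They also translate into the first-order monadic logic of order (*FOMLO*), with each input state represented by its starting, intermediate and ending points [10, Section 4].

Formulae of $\Phi^=$ are built from dynamic predicates and the other two sorts with the seven operators below.

**Semantics.** Time $T$ is either $\mathbb N$ or a finite *window* $\{0,\dots,n\}$. A *stream* is a valuation of the predicates over $T$. A dynamic predicate may hold on any set of intervals $[x,y]$ with $x<y$. As in the clauses for $\Phi^=$ in [10], we consider bounded intervals and read an instant $t$ as $[t,t]$.

We write $\phi(x,y)$ when $\phi$ holds on $[x,y]$, which implies $x\le y$. Let $\mathit{begins}_\phi(t)$ stand for $\exists u.\,\phi(t,u)$, and $\mathit{ends}_\phi(t)$ for $\exists u.\,\phi(u,t)$. On $[x,y]$:

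- $\phi\ \mathsf{meets}\ \psi$ holds iff $\exists z.\,[\phi(x,z)\wedge\psi(z,y)]$.
- $\phi\ \mathsf{equals}\ \psi$ holds iff $\phi(x,y)\wedge\psi(x,y)$.
- $\phi\ \mathsf{starts}\ \psi$ holds iff $\psi(x,y)\wedge\exists z.\,[x\le z<y\wedge\phi(x,z)]$.
- $\phi\ \mathsf{finishes}\ \psi$ holds iff $\psi(x,y)\wedge\exists z.\,[x<z\le y\wedge\phi(z,y)]$.
- $\phi\ \mathsf{contains}\ \psi$ holds iff $\phi(x,y)\wedge\exists z.\,[x<z\wedge\exists w.\,(w<y\wedge\psi(z,w))]$.
- $\phi\ \mathsf{before}\ \psi$ holds iff $\exists z.\,[\phi(x,z)\wedge\exists w.\,(\gamma(z,w)\wedge\psi(w,y))]$, where $\gamma(z,w)$ is
$$z<w\wedge\forall t.\,[z<t<w\rightarrow\neg\mathit{ends}_\phi(t)\wedge\neg\mathit{begins}_\psi(t)].$$
- $\phi\ \mathsf{overlaps}\ \psi$ holds iff $\exists z.\exists w.\,[x<z<w<y\wedge\phi(x,w)\wedge\psi(z,y)]$.

The logic *TPhL*$^\neg$ also closes $\Phi^=$ under negation: $\neg\phi$ holds on $[x,y]$ iff $x<y$ and $\phi(x,y)$ fails.

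## 3 An example of overlapping phenomena

**Patrol handover.** Let the dynamic predicate $p$ hold from the departure to the return of any patrol vessel. Then $p\ \mathsf{overlaps}\ p$ detects the periods covered by two patrols, the second of which leaves while the first is at sea and returns after it.

Suppose that patrols of durations $A_k=\{1,3,9,\dots,3^k\}$ leave at every instant. Formally, let $\mathcal M_{k,n}$ be the stream in which
$$p(s,e)\quad\text{iff}\quad 0\le s<e\le n\ \text{ and }\ e-s\in A_k,$$
and all other predicates are empty. Time may be $\mathbb N$ or $\{0,\dots,n\}$; our arguments apply to either choice.

An interval inside $[0,n]$ of duration $m$ satisfies $p\ \mathsf{overlaps}\ p$ iff $\max(a,b)<m<a+b$ for some $a,b\in A_k$. Equivalently, $m$ belongs to
$$O_k=\{m\in\mathbb Z:\ 3^i<m<2\cdot3^i\ \text{ for some } 0\le i\le k\}.$$

Thus $\mathsf{overlaps}$ turns a sparse set of durations into one that alternates between a solid block and a gap at every scale. We will see that a three-variable formula cannot do this.

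## 4 Expressiveness

Write *DFO*$^v$ for the formulae of *DFO* that use at most $v$ variables, which may be requantified. A formula $\theta(x,y)$ *defines* $\phi$ on a stream if the two agree on all pairs $x\le y$. We call $\phi$ *expressible* in a logic if one formula of that logic defines it on all streams. Every result of this section holds over $\mathbb N$ and also over the class of finite windows.

### 4.1 Preliminaries

**HS and CDT.** Both logics have the Boolean connectives, and their propositions hold on arbitrary intervals. CDT has a constant $\pi$ for point intervals, and three modalities:
$$\begin{aligned}
(\phi\,\mathsf C\,\psi)(x,y)&\ \text{ iff }\ \exists z.\,[x\le z\le y\wedge\phi(x,z)\wedge\psi(z,y)],\\
(\phi\,\mathsf D\,\psi)(x,y)&\ \text{ iff }\ \exists z.\,[z\le x\wedge\phi(z,x)\wedge\psi(z,y)],\\
(\phi\,\mathsf T\,\psi)(x,y)&\ \text{ iff }\ \exists z.\,[y\le z\wedge\phi(y,z)\wedge\psi(x,z)].
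\end{aligned}$$
These clauses place CDT inside *DFO*$^3$, and HS is expressible in CDT [15]. From HS we use only $\langle\bar B\rangle p$, which holds on $[x,y]$ iff $p(x,z)$ for some $z>y$.

**Bounded variables.** If every subformula of a formula has at most $v$ free variables, then renaming puts it in *DFO*$^v$. We also use two known theorems.

**Theorem 1** (Immerman and Kozen [5]; see also [2]). *Over linear orders, every FOMLO formula with at most two free variables is equivalent to one that uses three variables.*

**Theorem 2** (Tarski and Givant [12]). *Every three-variable formula $\theta(x,y)$ over dyadic predicates is equivalent to a term built from those predicates and $=$ by complement, intersection, converse and composition.*

The composition $X;Y$ holds at $(x,y)$ iff $\exists z.\,[X(x,z)\wedge Y(z,y)]$.

### 4.2 *TPhL* and *DFO*$^4$

**Theorem 3.**

1. *Every formula of TPhL$^\neg$ is expressible in DFO$^4$.*
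2. *It is expressible in DFO$^3$ if it does not use $\mathsf{overlaps}$, or if it has no dynamic predicate.*
3. *Let $\phi,\psi$ be expressible in DFO$^3$, and fix $k$. Some DFO$^3$ formula defines $\phi\ \mathsf{overlaps}\ \psi$ on all streams where at most $k$ intervals of $\phi$ start at each instant.*

*Proof.* A formula without dynamic predicates translates into *FOMLO*, so Theorem 1 applies to it. In particular this covers $\Phi^\bullet$ and $\Phi^-$. In the clauses of Section 2, every subformula has at most three free variables, except in the clause for $\mathsf{overlaps}$, where it has at most four. Items 1 and 2 follow by induction.

For item 3, put $\phi_1=\phi$ and $\phi_{i+1}(x,y)=\phi(x,y)\wedge\exists z.\,[z<y\wedge\phi_i(x,z)]$. Then $\alpha_i=\phi_i\wedge\neg\phi_{i+1}$ selects the $i$-th shortest interval of $\phi$ starting at $x$. Since that interval is unique, the required formula is
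$$\bigvee_{i=1}^{k}\Bigl(\exists w.\,[\alpha_i(x,w)\wedge w<y]\ \wedge\ \exists z.\,\bigl[x<z\wedge\psi(z,y)\wedge\exists w.\,(\alpha_i(x,w)\wedge z<w)\bigr]\Bigr).\qquad\square$$

### 4.3 *TPhL* and *DFO*$^3$

We now show that the fourth variable cannot be saved in general.

**Theorem 4.** *Let $\theta(x,y)$ be a formula of DFO$^3$. For every sufficiently large $k$, and every $n$ sufficiently large with respect to $k$, the formula $\theta$ does not define $p\ \mathsf{overlaps}\ p$ on $\mathcal M_{k,n}$.*

The proof has two steps. First we show that, away from $0$ and $n$, a term computes a set of durations from $A_k$ by Boolean operations, reflection and sums. Then we rescale by $3^k$ and find a property that these operations preserve and $O_k$ lacks.

**From terms to sets of durations.** Write $S+S'=\{u+u':u\in S,\ u'\in S'\}$. For an integer $r\ge1$, call $S\subseteq\mathbb Z$ *$r$-flat* if membership in $S$ is constant on $[r,\infty)$ and constant on $(-\infty,-r]$.

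**Lemma 1.** *If $S$ and $S'$ are $r$-flat, then $S+S'$ is $2r$-flat. Moreover, every $m\in S+S'$ equals $u+u'$ with $u\in S$, $u'\in S'$ and $|u|\le|m|+r$.*

*Proof.* Let $m\ge2r$. In a decomposition of $m$, one summand is at least $r$ and can be increased by one. In a decomposition of $m+1$, one summand is at least $r+1$ and can be decreased by one. Hence $m\in S+S'$ iff $m+1\in S+S'$. The negative side is symmetric.

Now let $m=u+u'$ with $u>|m|+r$. Replace $u$ by $|m|+r$ and $u'$ by $m-|m|-r$. The first summand stays in $[r,\infty)$ and the second stays in $(-\infty,-r]$, so membership is preserved. The case $u<-|m|-r$ is symmetric. $\square$

**Lemma 2.** *Fix a term over $p,<,=$, and fix $k$. There is $r>2\cdot3^k$ such that the following holds for every $n\ge6r$. Each subterm $X$ has a unique $r$-flat set $S_X$ with*
$$X(s,e)\text{ in }\mathcal M_{k,n}\quad\text{iff}\quad e-s\in S_X\qquad(s,e\in[r,n-r]).$$
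*These sets satisfy:*

1. *$S_p=A_k$, $S_<=\{1,2,\dots\}$ and $S_==\{0\}$.*
2. *Complement, intersection and converse of terms correspond to $\mathbb Z\setminus S$, $S\cap S'$ and $-S$.*
3. *$S_{X;Y}$ is either $\mathbb Z$ or $S_X+S_Y$.*

*Proof.* For fixed $k$, the relation $p$ is first-order definable from $<$ and a constant for $n$, by a formula that does not depend on $n$. We can therefore use the standard Ehrenfeucht–Fraïssé analysis of discrete linear orders [8, Chapter 3]. It gives an $r$, independent of $n$, such that the truth of any subterm at $(s,e)$ in $\mathcal M_{k,n}$ depends only on
$$s,\quad e,\quad s-n,\quad e-n,\quad e-s,\qquad\text{each truncated to }[-r,r].\tag{1}$$
Any larger $r$ also works, so take $r>2\cdot3^k$.

Call the instants of $[r,n-r]$ *inner*, and those of $[2r,n-2r]$ *central*. For inner $s,e$, only the last number in (1) varies, and it takes every value in $[-r,r]$. This gives the existence and uniqueness of $S_X$, and items 1 and 2 follow.

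For item 3, let $s,e$ be central. Their difference can take every value in $[-2r,2r]$. If an instant $t$ is not inner, then by (1) the truth of $X(s,t)\wedge Y(t,e)$ does not depend on the choice of central $s,e$. So if such a $t$ witnesses $X;Y$ for one central pair, it does so for all, and $S_{X;Y}=\mathbb Z$.

Otherwise, for central $s,e$, the term $X;Y$ holds iff some inner $t$ satisfies $t-s\in S_X$ and $e-t\in S_Y$. By flatness, an integer $t<r$ satisfies these two conditions iff $t=r$ does. Likewise, an integer $t>n-r$ satisfies them iff $t=n-r$ does. We may therefore let $t$ range over $\mathbb Z$, and the condition becomes $e-s\in S_X+S_Y$.

Thus $S_{X;Y}$ and $S_X+S_Y$ agree on $[-2r,2r]$. Both are $2r$-flat, the latter by Lemma 1, so they are equal. $\square$

**Rescaling.** Fix a non-principal ultrafilter on an infinite set $K\subseteq\mathbb N$. A statement holds for *almost all* $k$ if the set of $k\in K$ satisfying it belongs to the ultrafilter.

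A sequence of integers $(m_k)$ *represents* a real $x$ if, for each $\varepsilon>0$, we have $|m_k/3^k-x|<\varepsilon$ for almost all $k$. Every real is represented, and representation respects sums and differences. If there is a constant $c$ with $|m_k|\le c\cdot3^k$ for almost all $k$, then $(m_k)$ represents exactly one real, by compactness of $[-c,c]$.

A sequence $(S_k)$ of subsets of $\mathbb Z$ is *tame* if there are an integer $\rho\ge1$, a bounded countable set $C\subseteq\mathbb R$, and a finite union $U$ of open intervals, possibly unbounded, such that:

- **(T1)** $S_k$ is $\rho3^k$-flat for almost all $k$.
- **(T2)** Whenever $(m_k)$ represents some $x\notin C$, we have $m_k\in S_k$ for almost all $k$ iff $x\in U$.

In words, a tame sequence looks from afar like finitely many intervals, apart from countably many exceptional points.

**Lemma 3.** *The sequence $(A_k)$ is tame, and so are the constant sequences $\{0\}$, $\{1,2,\dots\}$ and $\mathbb Z$. Tame sequences are closed under termwise complement, intersection, reflection and sum.*

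*Proof.* For $(A_k)$, take $\rho=2$, $U=\varnothing$ and $C=\{0\}\cup\{3^{-j}:j\ge0\}$. This $C$ is closed and contains every $A_k/3^k$, which gives (T2). For the constant sequences, take $\rho=1$, $C=\{0\}$, and $U$ equal to $\varnothing$, $(0,\infty)$ and $\mathbb R$ respectively.

Let $(S_k)$ and $(S'_k)$ be tame with data $(\rho,C,U)$ and $(\rho,C',U')$; we may assume that $\rho$ is the same for both. For the complement, use $C\cup\partial U$ and the interior of $\mathbb R\setminus U$. For the intersection, use $C\cup C'$ and $U\cap U'$. For the reflection, use $-C$ and $-U$.

For the sum, let $F$ be the set of reals represented by some $(m_k)$ with $m_k\in S_k$ for almost all $k$. Define $F'$ similarly. By (T2),
$$F\setminus C=U\setminus C\qquad\text{and}\qquad F'\setminus C'=U'\setminus C'.\tag{2}$$
We claim that $(S_k+S'_k)$ is tame with data $(2\rho,\ C+C',\ V)$, where
$$V=(U+F')\cup(F+U').$$
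The set $C+C'$ is bounded and countable, and Lemma 1 gives (T1).

*The set $V$ is a finite union of open intervals.* By symmetry it suffices to consider $I+F'$ for a component $I$ of $U$. If $I$ is unbounded, then $I+F'$ is empty or an open interval. Suppose that $I$ is bounded. By (2), $F'$ is the union of a bounded set $B$ and at most two rays. Each ray contributes an open ray. The set $I+B$ is bounded and open, and each of its components is at least as long as $I$. So it has finitely many components.

It remains to check (T2). Let $(m_k)$ represent $x\notin C+C'$.

*Suppose that $m_k\in S_k+S'_k$ for almost all $k$.* For these $k$, Lemma 1 gives $m_k=u_k+u'_k$ with $u_k\in S_k$, $u'_k\in S'_k$ and $|u_k|\le|m_k|+\rho3^k$. The sequences $(u_k)$ and $(u'_k)$ therefore represent reals $y\in F$ and $y'\in F'$ with $y+y'=x$. Since $x\notin C+C'$, we have $y\notin C$ or $y'\notin C'$. By (2), $y\in U$ or $y'\in U'$. Hence $x\in V$.

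*Suppose that $x\in V$.* By symmetry, assume $x=y+y'$ with $y\in U$ and $y'\in F'$. We first arrange that $y\notin C$. If $y\in C$, then $y'\notin C'$, so $y'\in U'$ by (2). As $U,U'$ are open and $C,C'$ are countable, some small $\delta$ gives
$$y+\delta\in U\setminus C\qquad\text{and}\qquad y'-\delta\in U'\setminus C'\subseteq F'.$$
We then use this decomposition of $x$ instead.

Now choose $(u'_k)$ representing $y'$, with $u'_k\in S'_k$ for almost all $k$. The sequence $(m_k-u'_k)$ represents $y\in U\setminus C$, so its terms lie in $S_k$ for almost all $k$. Hence $m_k\in S_k+S'_k$ for almost all $k$. $\square$

**Lemma 4.** *The sequence $(O_k)$ is not tame.*

*Proof.* Suppose that it is tame with data $(\rho,C,U)$. Since $U$ has finitely many components, some interval $(0,\eta)$ lies inside $U$ or is disjoint from it. Take $j\ge1$ with $3^{1-j}<\eta$. Since $C$ is countable, we can choose
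$$x\in(3^{-j},\,2\cdot3^{-j})\setminus C\qquad\text{and}\qquad x'\in(2\cdot3^{-j},\,3^{1-j})\setminus C.$$
A sequence representing $x$ lies in $O_k$ for almost all $k$, while one representing $x'$ lies outside $O_k$ for almost all $k$. By (T2), $x\in U$ and $x'\notin U$. This contradicts the choice of $\eta$. $\square$

*Proof of Theorem 4.* Let $K$ be the set of $k$ such that $\theta$ defines $p\ \mathsf{overlaps}\ p$ on $\mathcal M_{k,n}$ for infinitely many $n$. We must show that $K$ is finite. Suppose it is not, and fix a non-principal ultrafilter on it.

Input predicates other than $p$ are empty, so we may assume that $\theta$ mentions only $p$, $<$ and $=$. Let $Z$ be the term that Theorem 2 gives for $\theta(x,y)\wedge x<y$.

For each $k\in K$, take $r$ from Lemma 2, and take $n\ge6r$ for which $\theta$ is correct on $\mathcal M_{k,n}$. This gives a set $S_{X,k}$ for each subterm $X$ of $Z$. By Section 3 and uniqueness, $S_{Z,k}=O_k$.

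Lemmas 2 and 3 show by induction on $X$ that $(S_{X,k})$ is tame. In the case of a composition, one of the two alternatives of Lemma 2(3) holds for almost all $k$, and either gives a tame sequence. Hence $(O_k)$ is tame, contrary to Lemma 4. $\square$

### 4.4 *TPhL* and interval modal logics

For the opposite direction, we show that negation does not make *TPhL* as strong as HS.

**Theorem 5.** *The HS formula $\langle\bar B\rangle p$ is not expressible in TPhL$^\neg$.*

*Proof.* Fix a formula $\phi$ of *TPhL*$^\neg$. For a function $\lambda:\{0,\dots,m-1\}\to\{m,\dots,2m-1\}$, let $\mathcal L_\lambda$ be the stream in which $p(s,e)$ iff $s<m\le e\le\lambda(s)$. All other predicates are empty, and time is $\mathbb N$ or $\{0,\dots,2m-1\}$.

Colour each instant $t<2m$ by the truth values of $\mathit{begins}_\chi(t)$ and $\mathit{ends}_\chi(t)$, for all subformulae $\chi$ of $\phi$. The number $c$ of possible colours depends only on $\phi$. For $m>c^2$ we have $m^m>c^{2m}$, so two distinct functions $\lambda,\mu$ give the same colouring.

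Choose $s$ with $\lambda(s)\ne\mu(s)$ so that $e=\min(\lambda(s),\mu(s))$ is least. Say $\lambda(s)=e<\mu(s)$. By minimality, the two streams have the same $p$-intervals inside $[0,e]$.

We claim that they agree on every subformula of $\phi$, on every subinterval of $[0,e]$. This holds for dynamic predicates, and for formulae of $\Phi^\bullet$ and $\Phi^-$, which do not mention $p$. Negation and the seven clauses refer only to operands on subintervals of $[x,y]$ and to colours of instants in $[x,y]$. The claim follows by induction.

Thus $\phi$ has the same value on $[s,e]$ in both streams. However, $\langle\bar B\rangle p$ holds there in $\mathcal L_\mu$ and fails in $\mathcal L_\lambda$. $\square$

From Theorems 3, 4 and 5 we obtain the full comparison.

**Corollary 1.** *Each of TPhL and TPhL$^\neg$ is incomparable in expressive power with each of HS, CDT and DFO$^3$, and is strictly less expressive than DFO$^4$. The operator $\mathsf{overlaps}$ is not definable from the other operators of TPhL$^\neg$.*

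Adding iteration to chop, as in Moszkowski's interval logic [9], does not give $\mathsf{overlaps}$ either. Let $\phi^*$ hold on $[x,y]$ iff there are $x=t_0<\dots<t_j=y$, with $j\ge0$, such that $\phi(t_i,t_{i+1})$ for all $i<j$.

**Theorem 6.** *No formula built from $p$ and $\pi$ by Boolean connectives, $\mathsf C$ and $^*$ defines $p\ \mathsf{overlaps}\ p$ on all streams $\mathcal M_{k,n}$.*

*Proof.* Such a formula inspects only subintervals of the current interval, as does $p\ \mathsf{overlaps}\ p$. If it were correct on all $\mathcal M_{k,n}$, it would be correct on the stream over $\mathbb N$ where $p$ holds on every interval with duration in $A=\bigcup_kA_k$. The set $O=\bigcup_kO_k$ could then be built from $A$ and $\{0\}$ by Boolean operations in $\mathbb N$, sums, and taking generated submonoids.

Call a subset of $\mathbb N$ *thin* if it has $(\log m)^{O(1)}$ elements below $m$. Call it *nearly periodic* if its symmetric difference with some union of residue classes to a common modulus is thin. Eventually periodic sets are nearly periodic, as are $A$ and $\{0\}$. Boolean operations preserve the property, and every submonoid of $\mathbb N$ is eventually periodic.

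For sums, let $S,S'$ differ thinly from unions $P,P'$ of classes modulo $d$. Let $F$ consist of the least element of $S$ in each class that $S$ meets, and define $F'$ similarly. Then $P+S'=P+F'$ and $S+P'=F+P'$. The set $Q=(P+F')\cup(F+P')$ is eventually periodic, and
$$\begin{aligned}
(S+S')\setminus Q&\subseteq(S\setminus P)+(S'\setminus P'),\\
Q\setminus(S+S')&\subseteq\bigl((P\setminus S)+F'\bigr)\cup\bigl(F+(P'\setminus S')\bigr).
\end{aligned}$$
Sums of thin sets are thin, so $S+S'$ is nearly periodic.

Finally, $O$ is not nearly periodic. It is not thin, and any fixed residue class has $\Omega(3^i)$ elements in the gap $(2\cdot3^i,3^{i+1})$. $\square$

## 5 Stream processing with timestamps

A stream processor sees numerical timestamps, whereas *DFO* sees only their order. We show that Theorem 4 depends on this difference.

On the window $\{0,\dots,b^2-1\}$, let $h(t)=\lfloor t/b\rfloor$ and $l(t)=t\bmod b$. The *digit predicates* are the four dyadic relations $\sigma(x)<\tau(y)$ with $\sigma,\tau\in\{h,l\}$. They do not depend on the stream, and they define equality of digits without quantifiers.

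**Theorem 7.** *For every formula $\phi$ of TPhL$^\neg$, there is a three-variable formula with digit predicates that defines $\phi$ on all streams over $\{0,\dots,b^2-1\}$, for all $b$.*

*Proof.* As in Theorem 3, only $\phi\ \mathsf{overlaps}\ \psi$ needs attention. We seek $x<z<w<y$ with $\phi(x,w)$ and $\psi(z,y)$. Such witnesses satisfy $h(x)\le h(z)\le h(w)\le h(y)$, so one of six cases applies.

1. If $h(z)=h(w)<h(y)$, then $w<y$ is automatic. We use
$$\exists z.\,\bigl[x<z\wedge\psi(z,y)\wedge h(z)<h(y)\wedge\exists w.\,(\phi(x,w)\wedge z<w\wedge h(z)=h(w))\bigr].$$
2. The case $h(x)<h(z)=h(w)$ is the mirror image of case 1.
3. If $h(x)=h(z)<h(w)$, then $z<w$ is automatic. We use
$$\exists z.\,[x<z\wedge h(x)=h(z)\wedge\psi(z,y)]\ \wedge\ \exists w.\,[\phi(x,w)\wedge h(x)<h(w)\wedge w<y].$$
4. The case $h(z)<h(w)=h(y)$ is the mirror image of case 3.
5. If $h(x)<h(z)<h(w)<h(y)$, one instant $u$ stores the high digits of both witnesses:
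$$\begin{aligned}\exists u.\,\bigl[&h(x)<h(u)<l(u)<h(y)\\&\wedge\exists z.\,(\psi(z,y)\wedge h(z)=h(u))\\&\wedge\exists w.\,(\phi(x,w)\wedge h(w)=l(u))\bigr].\end{aligned}$$
6. If $h(x)=h(y)$, it stores their low digits:
$$\begin{aligned}h(x)=h(y)\wedge\exists u.\,\bigl[&l(x)<h(u)<l(u)<l(y)\\&\wedge\exists z.\,(\psi(z,y)\wedge h(z)=h(y)\wedge l(z)=h(u))\\&\wedge\exists w.\,(\phi(x,w)\wedge h(w)=h(x)\wedge l(w)=l(u))\bigr].\end{aligned}$$

Each formula implies $\phi\ \mathsf{overlaps}\ \psi$, and holds whenever there are witnesses in its case. Their disjunction therefore defines the operator. Every subformula has at most three free variables. $\square$

Theorem 4 applies to all sufficiently long windows, including those of square length. On these windows, then, *TPhL* needs four variables with the order alone and only three with digits.

## 6 Related work & Discussion

Venema [15] showed that CDT is as expressive as three-variable logic with two free variables over linear orders. He also gave a dense order with a dyadic predicate on which no bounded number of variables suffices [14]. Over finite ordered graphs, Rossman [11] proved that $k$-clique needs more than $\lfloor k/4\rfloor$ variables. With an argument of Immerman, this makes the variable hierarchy strict. A preprint of He [4] states the exact bound of $k$ variables.

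So the mere existence of queries that need four variables is known. These results hold for sentences, and in that respect they are stronger than ours. However, they concern other queries, and the clique bounds survive the addition of arithmetic predicates. Theorem 7 shows that no argument valid for arbitrary built-in predicates can prove Theorem 4.

On the positive side, Fortin [2] proved that three variables suffice over linear orders with interval-preserving relations, such as increasing partial functions. In $\mathcal M_{k,n}$ the predicate $p$ is a union of $k+1$ such functions. Theorem 4 shows that no single formula works for all $k$ when only the union is given. It also shows that the formula in Theorem 3(3) must depend on $k$.

Two ingredients of our proof are classical. Translation-invariant relations correspond to subsets of a group, with composition as sum [6]. Rescaling along an ultrafilter is the asymptotic cone construction [13]. We are not aware of an earlier use of the invariant in Lemma 3.

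The argument also applies outside Phenesthe+. The overlap rule of the stream language nfer [7] reports the union of any two intervals that share more than a point. On $\mathcal M_{k,n}$ it produces the durations $O_k\cup A_k$. The proof of Lemma 4 is unchanged for these sets, so that rule is not expressible in CDT either.

In summary, the embedding of [10] can be tightened to four variables and no further, and $\mathsf{overlaps}$ alone takes *TPhL* outside CDT. Three questions remain open here. First, our lower bound concerns the intervals that a phenomenon reports; we do not know whether four variables are ever needed to say that a *TPhL* phenomenon occurs at all. Second, the proof gives no rate at which the formula in Theorem 3(3) must grow with $k$. Third, Theorem 6 does not cover iteration combined with the outward modalities $\mathsf D$ and $\mathsf T$.
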